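# On the mixed stability of pole-swapping algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of pole-swapping algorithms, including the QZ algorithm, describes exact moves on Hessenberg pencils. Backward stability does not show that a computed iteration is of that kind. This paper asks which sequences of moves stay close to an exact sequence, with the same shifts and poles, on a nearby Hessenberg pencil. A swapping procedure is presented that, barring underflow and overflow, makes no error in the poles, small relative errors on the subdiagonal, and small normwise errors above it. For errors of this type, a sequence of moves is shown to be mixed stable if and only if it uses no position twice. In particular, one single-shift QZ or rational QZ iteration computed with the new procedure is within $O(nu)$ of an exact iteration with exactly the intended shift, regardless of conditioning. If a position is reused, a single error of size $\varepsilon$ can leave the computation at a distance of order $\sqrt{\varepsilon}$ from every exact one.

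**Key words.** eigenvalue, QZ algorithm, pole swapping, mixed stability, transmission of shifts

**AMS subject classifications.** 65F15, 65G50, 15A22

## 1. Introduction

The eigenvalues of a dense $n\times n$ pencil $A-zB$ are usually computed by the QZ algorithm of Moler and Stewart [10], which is a special case of the rational QZ algorithm [5]. Camps, Mach, Vandebril, and Watkins [3] break these algorithms into elementary moves, each exchanging two poles of a Hessenberg pencil. They show that any sequence of exact moves effects a subspace iteration, driven by a rational function that can be read off from the moves. They also show how to compute the moves in a backward stable way.

These two results do not combine. Backward stability makes the computed pencil unitarily equivalent to a perturbation of the original one. That perturbation is full, so the perturbed pencil has no poles and the convergence theory does not apply to it. In fact a backward stable swap can erase the shift altogether (Section 7). Nor can we expect the computed result to be near the exact one, since even a QR step can be forward unstable [11].

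We therefore ask the following question. For which sequences of moves is the computation close to an exact one, *with the same shifts and poles*, on a nearby *Hessenberg* pencil? We call this property mixed stability.

We present a way of computing the moves that keeps the poles exactly and the subdiagonal entries to high relative accuracy. For errors of this type the answer depends only on where the moves take place: a sequence is mixed stable if and only if no position is used twice. This covers a whole single-shift iteration. The shift may be arbitrarily close to an eigenvalue, the subdiagonal entries may be arbitrarily small, and $B$ may be singular.

For all other sequences, one error of size $\varepsilon$ can cost $\sqrt\varepsilon$. For two QZ iterations in dimension $n\approx2\log_2(1/\varepsilon)$ it can cost $1/(8n)$.

We treat only single poles in complex arithmetic, and we report no numerical experiments. The negative results concern errors that the error model permits. They do not assert that a particular program commits those errors, or that multishift algorithms fail to converge.

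## 2. Hessenberg pairs and runs

The symbol $\|\cdot\|$ denotes the Frobenius norm, $u$ is the unit roundoff, and $x\lesssim y$ means that $x$ is at most an absolute constant times $y$. We write $\mathcal E_k=\operatorname{span}\{e_1,\dots,e_k\}$, and we identify the pair $(A,B)$ with the pencil $P(z)=A-zB$.

Let $\ell_\sigma(z)=\sigma-z$ for finite $\sigma$, and let $\ell_\infty(z)=1$. A pair of upper Hessenberg matrices has *poles* $\sigma_1,\dots,\sigma_{n-1}$ and *weights* $w_1,\dots,w_{n-1}$ if
$$
a_{j+1,j}-z\,b_{j+1,j}=w_j\,\ell_{\sigma_j}(z),\qquad j=1,\dots,n-1 .
$$
A zero weight means that the problem splits. A Hessenberg-triangular pair has all poles infinite.

### Moves

A *core* is a unitary matrix that acts on two adjacent rows or columns. An *exact move at position* $k\in\{1,\dots,n\}$ is an equivalence $P\mapsto Q^*PZ$ whose result is a Hessenberg pair with $\sigma_{k-1}$ and $\sigma_k$ exchanged. Here $Q$ is a core acting on rows $k,k+1$, and $Z$ is a core acting on columns $k-1,k$.

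At position $1$ we have $Z=I$, and $\sigma_0$ is a new pole supplied by the user. At position $n$ we have $Q=I$, and $\sigma_n$ is a new pole. These are the moves of type I in [3], and the others are of type II. We always assume $\sigma_{k-1}\ne\sigma_k$, since otherwise the move is skipped.

Exact moves exist when the weights are nonzero, and the weights remain nonzero if no pole is an eigenvalue (Section 7). The inverse of an exact move is an exact move at the same position.

A *schedule* consists of the initial poles, a list of positions $k_1,\dots,k_N$, and the new poles to be supplied. An *exact run* is a sequence of pairs $P_0,\dots,P_N$ linked by the scheduled exact moves. For example, one iteration of the *basic algorithm* has positions $1,2,\dots,n$. It inserts a shift $\rho$ at the top and removes it at the bottom. If all other poles are infinite, this is a QZ iteration.

We will use the convergence theorem of [3, Theorem 5.2].

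**Theorem 2.1.** *Consider an exact run starting from a pair $(A,B)$ with nonzero weights and nonsingular $B$, and suppose that no pole in the schedule is an eigenvalue. Let $Q$ and $Z$ be the products of the cores. Let $r_k$ be the product of the functions $\ell_{\sigma_{k-1}}/\ell_{\sigma_k}$ over all moves at position $k$, with the poles as they are just before each move. Then*
$$
Q\mathcal E_k=r_k(AB^{-1})\,\mathcal E_k,\qquad Z\mathcal E_{k-1}=r_k(B^{-1}A)\,\mathcal E_{k-1}.
$$

### Runs with errors

A Hessenberg pair $(A',B')$ is *$\varepsilon$-close* to $(A,B)$ if it has the same poles and
$$
\|A'-A\|\le\varepsilon\|A\|,\qquad \|B'-B\|\le\varepsilon\|B\|,\qquad w_j'=w_j(1+\varepsilon_j)\ \text{ with }\ \sum_j|\varepsilon_j|^2\le\varepsilon^2 .
$$
A sequence $P_0,\dots,P_N$ is an *$\varepsilon$-run* of a schedule if, for each $t$, the $t$th scheduled move is an exact move $G_t=Q_t^*H_tZ_t$ for some pairs $H_t$ and $G_t$ such that $H_t$ is $\varepsilon$-close to $P_{t-1}$ and $P_t$ is $\varepsilon$-close to $G_t$.

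This can be achieved in working precision. We postpone the procedure and the proof to Section 7.

**Proposition 2.2.** *Suppose the moves are computed as in Section 7, without underflow or overflow, and the weights are nonzero before each move. Then the computed pairs form an $\varepsilon$-run with $\varepsilon\lesssim u$. The computed cores differ from $Q_t$ and $Z_t$ by $\lesssim u$.*

We call a schedule *mixed stable* if there is a constant $C$ such that, for all sufficiently small $\varepsilon$ and every $\varepsilon$-run $P_0,\dots,P_N$, some exact run $\tilde P_0,\dots,\tilde P_N$ has $\tilde P_t$ $C\varepsilon$-close to $P_t$ for every $t$.

## 3. Schedules that use each position at most once

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Suppose a schedule of $N$ moves uses no position twice, and $N\varepsilon\le c$. Then for every $\varepsilon$-run $P_0,\dots,P_N$ there is an exact run $\tilde P_0,\dots,\tilde P_N$ such that $\tilde P_t$ is $CN\varepsilon$-close to $P_t$ for all $t$. The products of its cores differ from $Q_1\cdots Q_t$ and $Z_1\cdots Z_t$ by at most $CN\varepsilon$.*

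The proof sends each error either back to the input or forward to the output, in such a way that it never leaves the upper triangle. Let $\mathcal C_i$ be the space of matrices that vanish outside rows $1,\dots,i$ and columns $i,\dots,n$. All of these matrices are upper triangular.

**Lemma 3.2.** *If $Q$ and $Z$ are cores for a move at position $k\ne i$, then $Q^*\mathcal C_iZ=\mathcal C_i$.*

*Proof.* Rows $k$ and $k+1$ are either both among the first $i$ rows or both outside them. Columns $k-1$ and $k$ are either both among columns $i,\dots,n$ or both outside them. ∎

*Proof of Theorem 3.1.* For small $c$ the norms of both coefficients change by at most a factor of two along the run. Call a pencil *small* if its coefficients have norms $\lesssim\varepsilon\|A\|$ and $\lesssim\varepsilon\|B\|$, respectively, where $P_0=(A,B)$.

*Step 1: removing the errors in the weights.* Put $G_0=P_0$. The pair $H_t$ is $O(\varepsilon)$-close to $G_{t-1}$. The relative changes in the weights can be produced by scaling rows, so
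$$
H_t=D_tG_{t-1}+V_t ,
$$
where $D_t$ is diagonal, $\|D_t-I\|\lesssim\varepsilon$, and $V_t$ is a small upper triangular pencil.

Starting from $R_0=I$, define upper triangular matrices $R_t$ and cores $\tilde Q_t$ by
$$
Q_t^*D_tR_{t-1}=R_t\tilde Q_t^* . \tag{3.1}
$$
The left-hand side is triangular apart from one entry, so $\tilde Q_t$ acts on the same indices as $Q_t$. We choose it so that the diagonal entries of $R_t$ have the same arguments as those of $D_tR_{t-1}$. At position $n$ we take $\tilde Q_t=I$.

Since $R_tR_t^*=Q_t^*D_tR_{t-1}R_{t-1}^*D_t^*Q_t$, induction gives $\|R_tR_t^*-I\|\lesssim t\varepsilon$. Hence $\|R_t-R_t^{-*}\|\lesssim t\varepsilon$. Because $R_t^{-*}$ is lower triangular, this bounds the strictly upper triangular part of $R_t$. It also bounds the deviation from one of the moduli of the diagonal entries. Their arguments are sums of those of $D_1,\dots,D_t$. Therefore
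$$
\|R_t-I\|\lesssim t\varepsilon .
$$

Let $S_t=R_t^{-1}G_t$. This is a Hessenberg pair with the scheduled poles, and it is $O(N\varepsilon)$-close to $P_t$. By (3.1),
$$
S_t=\tilde Q_t^*(S_{t-1}+U_t)Z_t,\qquad U_t=(D_tR_{t-1})^{-1}V_t, \tag{3.2}
$$
and $U_t$ is small and upper triangular. Also by (3.1),
$$
\tilde Q_1\cdots\tilde Q_t=D_1^{-1}Q_1\cdots D_t^{-1}Q_t\,R_t ,
$$
which is within $O(t\varepsilon)$ of $Q_1\cdots Q_t$.

*Step 2: routing the remaining errors.* Split $U_t=U_t^++U_t^-$ by rows. Row $i$ goes into $U_t^+$ if position $i$ is among $k_1,\dots,k_{t-1}$, and into $U_t^-$ otherwise.

For a pencil $X$ given at time $t-1$, let $T_{s,t}X$ be its image at time $s$. That is, we apply the equivalences with cores $(\tilde Q_j,Z_j)$ for $j=t,\dots,s$ if $s\ge t$, and we undo them for $j=t-1,\dots,s+1$ if $s<t$. Define
$$
\tilde P_s=S_s+\sum_{t>s}T_{s,t}U_t^--\sum_{t\le s}T_{s,t}U_t^+ . \tag{3.3}
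$$
Equation (3.2) gives $\tilde P_s=\tilde Q_s^*\tilde P_{s-1}Z_s$.

Every term in the two sums is upper triangular. Indeed, row $i$ of $U_t$ lies in $\mathcal C_i$. If it belongs to $U_t^-$, it is carried only through moves before the $t$th, and none of these is at position $i$. If it belongs to $U_t^+$, it is carried only through the $t$th and later moves. None of these is at position $i$ either, because that position has been used already. In both cases Lemma 3.2 keeps it in $\mathcal C_i$.

Thus $\tilde P_s$ is Hessenberg, with the same poles and weights as $S_s$, and the $\tilde P_s$ form an exact run. The sums in (3.3) contain $N$ small terms, which gives the bound. ∎

## 4. Using Theorem 3.1

The theorem covers one shift chased downward, one shift chased upward, and two shifts brought in from opposite ends and exchanged once. It also covers two consecutive steps of the steady-stream scheme in [3, §6]. We spell out the first case.

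An exact iteration of the basic algorithm with a finite shift $\rho$ satisfies
$$
Q^*(A-\rho B)=R,\qquad R\ \text{upper triangular}. \tag{4.1}
$$
To see this, note that after the move at position $k<n$ the $k$th pole is $\rho$. At that moment the pencil, evaluated at $\rho$, maps $\mathcal E_k$ into $\mathcal E_k$. The right cores applied so far leave $\mathcal E_k$ invariant, and so do the left cores still to come.

Proposition 2.2 and Theorem 3.1 now give the following.

**Corollary 4.1.** *Let one iteration of the basic algorithm be computed under the assumptions of Proposition 2.2, with $nu$ sufficiently small. Then there is an exact iteration with the same shift and poles whose input $(\tilde A,\tilde B)$ and output are $O(nu)$-close to the given input and the computed output. Its transforming matrices are within $O(nu)$ of the products of the computed cores. The constants are absolute.*

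In particular, (4.1) holds exactly for $(\tilde A,\tilde B)$, and so does Theorem 2.1 whenever that pair meets its hypotheses. The perturbation of $A$ is measured against $\|A\|$ alone and that of $B$ against $\|B\|$ alone, however large the shift is.

Since the weights have small relative errors, we also obtain a convergence estimate that remains informative below the roundoff level.

**Corollary 4.2.** *In Corollary 4.1, suppose the iteration is a QZ iteration with finite shift $\rho$. Let $\mu=\|A\|+|\rho|\,\|B\|$, and let $s$ be the smallest singular value of the first $n-1$ columns of $A-\rho B$. If $nu\mu/s$ and $nu\|B\|/|b_{nn}|$ are sufficiently small, then the computed new value of $a_{n,n-1}$ has modulus*
$$
\lesssim\ \frac{\|B\|}{|b_{nn}|}\;\frac{|a_{n,n-1}|}{s}\left(|a_{nn}-\rho b_{nn}|+\mu\,\frac{|a_{n,n-1}|}{s}+nu\mu\right).
$$

*Proof.* Let $(\hat A,\hat B)=Q^*(\tilde A,\tilde B)Z$ be the exact iteration. The matrix $Q$ is upper Hessenberg. Comparing $(n,n-1)$ entries in $QR=\tilde A-\rho\tilde B$, $\ \tilde BZ=Q\hat B$, and $\hat A-\rho\hat B=RZ$, we get
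$$
q_{n,n-1}r_{n-1,n-1}=\tilde a_{n,n-1},\qquad \tilde b_{nn}z_{n,n-1}=q_{n,n-1}\hat b_{n-1,n-1},\qquad \hat a_{n,n-1}=r_{nn}z_{n,n-1}.
$$
The hypotheses give $|r_{n-1,n-1}|\ge s/2$ and $|\tilde b_{nn}|\ge|b_{nn}|/2$. The first $n-1$ entries of $Qe_n$ have norm $|q_{n,n-1}|$, so
$$
|r_{nn}|\lesssim|\tilde a_{nn}-\rho\tilde b_{nn}|+\mu\,|q_{n,n-1}| .
$$
Finally, $\tilde a_{n,n-1}$ and $\hat a_{n,n-1}$ agree with the given and computed entries to relative accuracy $O(nu)$. ∎

With the Rayleigh-quotient shift the first term in parentheses is $\lesssim u\mu$. The bound then has the form $K|a_{n,n-1}|(|a_{n,n-1}|+nu)$, with no additive roundoff term.

## 5. Schedules that reuse a position

If position $k$ is used both before and after an error in $\mathcal C_k$, the proof of Theorem 3.1 can send that error in neither direction. We now show that this obstruction is real. The idea is to make the determinant sensitive to Hessenberg perturbations in the middle of the run and insensitive to them at both ends.

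### Two QZ iterations

**Theorem 5.1.** *Let $p\ge2$, $n=2p-1$, and $\varepsilon=2^{-p}$. For any finite shifts $\rho_1,\rho_2$ there is an $\varepsilon$-run of two QZ iterations, from $(A_0,B_0)$ to $(A_2,B_2)$, with $\|B_0\|\le\sqrt n$ and the following property. If $(\tilde A_0,\tilde B_0)$ and $(\tilde A_2,\tilde B_2)$ are unitarily equivalent Hessenberg-triangular pairs, then some diagonal entry of $\tilde B_0-B_0$ or $\tilde B_2-B_2$ has modulus at least $1/(8n)$.*

For $\varepsilon=2^{-53}$ we have $n=105$, and the bound exceeds $10^{-3}$.

*Proof.* We construct the pair $(A_1,B_1)$ between the two iterations. Let $B_1$ be the identity, except that its $p$th column and $p$th row are
$$
v=(2^{-1},\dots,2^{-p},0,\dots,0)^T\qquad\text{and}\qquad(0,\dots,0,2^{-p},\dots,2^{-1}).
$$
The only error of the run doubles the $(p,p)$ entry, giving $B_1'$. We obtain $(A_0,B_0)$ by undoing an exact iteration from $(A_1,B_1)$, and $(A_2,B_2)$ by performing one on $(A_1,B_1')$. Then $|\det B_2|=2|\det B_0|$.

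By (4.1), the matrix $Z$ of the first iteration is the unitary RQ factor of $A_1-\rho_1B_1$, and $B_0$ is the triangular QR factor of $B_1Z^*$. Likewise the matrix $Q$ of the second iteration is the unitary QR factor of $A_1-\rho_2B_1'$, and $B_2$ is the triangular RQ factor of $Q^*B_1'$.

Suppose for a moment that $Z^*$ is the permutation that moves column $p$ to the front, and $Q^*$ is the one that moves row $p$ to the bottom. The first $p$ columns of $B_1Z^*$ are then $v,e_1,\dots,e_{p-1}$. The diagonal entries of $B_0$ have moduli
$$
\|v\|,\qquad \frac{\|v_{i+1:p}\|}{\|v_{i:p}\|}\quad(1\le i<p),\qquad 1,\dots,1 .
$$
All of these are at least $1/\sqrt5$, because $|v_i|\le2|v_{i+1}|$ for $i<p$. The same calculation on the rows of $Q^*B_1'$, from the bottom up, gives the same bound for $B_2$.

Both permutations $Z$ and $Q$ are upper Hessenberg. By perturbing their cores we can replace them with nearby unitary Hessenberg matrices whose subdiagonal entries are nonzero. Any such matrix can be reduced to the cyclic shift by nonsingular upper triangular factors: one on the right turns its last $n-1$ rows into $[\,I\ \ 0\,]$, and one on the left turns its first row into $e_n^T$. Hence there are nonsingular upper triangular $R_1,R_2$ with $R_1Z=QR_2$.

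Take $A_1$ to be a large multiple of this matrix. Then the shifts are not eigenvalues, and by continuity all diagonal entries of $B_0$ and $B_2$ exceed $0.4$ in modulus. If each of them were changed by less than $1/(8n)$, we would have
$$
|\det\tilde B_0|\le e^{5/16}|\det B_0|<\tfrac{11}{8}|\det B_0|=\left(1-\tfrac5{16}\right)|\det B_2|\le|\det\tilde B_2| .
$$
This is impossible for unitarily equivalent pairs. ∎

### General schedules

The next theorem allows arbitrary Hessenberg perturbations at the two ends, even ones that change the poles. It also allows any unitary equivalence between them.

**Theorem 5.2.** *Fix a schedule, a position $k$ with $2\le k\le n-1$, and a time $t$. Write $r_k=r^-r^+$, where $r^-$ comes from the first $t$ moves and $r^+$ from the others. Suppose that neither factor is constant. Then there is $c>0$ such that, for all sufficiently small $\varepsilon$, some $\varepsilon$-run has the following properties.*

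*(i) The norms of its coefficients are bounded above and away from zero, independently of $\varepsilon$. It is exact apart from one error in one entry of $A$. If $r^-$ and $r^+$ both have degree at least two, this is a relative error of at most $\varepsilon$ in that entry.*

*(ii) No Hessenberg pair within distance $c\sqrt\varepsilon$ of $P_0$ is unitarily equivalent to a Hessenberg pair within distance $c\sqrt\varepsilon$ of $P_N$.*

Two QZ iterations with finite shifts satisfy the hypothesis, and four satisfy the degree condition. In the latter case, an error of the kind made by merely storing a number is enough.

*Proof.* Constants in this proof may depend on the schedule. If both degrees are at least two, put
$$
i=k-1,\qquad j=k+1,\qquad U=I+e_{k-1}e_k^T,\qquad V=I+e_ke_{k+1}^T .
$$
Otherwise put $i=j=k$ and $U=V=I$.

*A fixed pencil.* Let $\sigma_1,\dots,\sigma_{n-1}$ be the poles at time $t$, and write $\ell_m$ for $\ell_{\sigma_m}$. Let $F=A_F-zB_F$ be lower bidiagonal, with subdiagonal entries $\ell_m(z)$ and diagonal entries $\lambda_m-z$. The $\lambda_m$ are distinct, nonzero, and different from all poles in the schedule. Put $C=A_FB_F^{-1}$ and $M=B_F^{-1}A_F$.

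For both $g=r^+$ and $g=1/r^-$ we require
$$
\big(g(C)^{-1}\big)_{k+1,i}\ne0,\qquad \big(g(M)\big)_{j,k-1}\ne0 . \tag{5.1}
$$
Since $C$ and $M$ are lower triangular, these entries are given by divided differences. For $i=j=k$ they are
$$
\ell_k(\lambda_{k+1})\,(1/g)[\lambda_k,\lambda_{k+1}]\qquad\text{and}\qquad \ell_{k-1}(\lambda_{k-1})\,g[\lambda_{k-1},\lambda_k].
$$
In the other case they are
$$
\ell_k(\lambda_{k+1})\,(\ell_{k-1}/g)[\lambda_{k-1},\lambda_k,\lambda_{k+1}]\qquad\text{and}\qquad \ell_{k-1}(\lambda_{k-1})\,(\ell_kg)[\lambda_{k-1},\lambda_k,\lambda_{k+1}].
$$
A first divided difference vanishes identically only for a constant, and a second only for a polynomial of degree at most one. Our hypotheses exclude these cases, so (5.1) holds for generic $\lambda_m$.

Fix a point $z_0$ that is neither a pole nor an eigenvalue of $F$, and let $F'=F+\theta e_ie_j^T$. Then
$$
\det F'(z_0)=\det F(z_0)\,\big(1+\theta\,(F(z_0)^{-1})_{ji}\big),
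$$
and $(F(z_0)^{-1})_{ji}\neq0$ because $j\ge i$. Fix $\theta$ so that $|\det F'(z_0)|\ne|\det F(z_0)|$. Take it small enough that $F'$ also satisfies (5.1) and has no pole of the schedule as an eigenvalue.

*The run.* Let $D_m$ be the identity with its $m$th diagonal entry replaced by a small $\eta>0$, and put $L=UD_i$ and $R=D_jV$. These matrices are upper triangular, so $LFR$ and $LF'R$ are Hessenberg pairs with the poles of time $t$. Run the schedule exactly, backward from $P_t=LFR$ and forward from $LF'R$.

The only error is $L(F'-F)R=\theta\eta^2e_ie_j^T$. In the case $i\ne j$, the $(i,j)$ entry of $LA_FR$ equals $\lambda_k$. Thus (i) holds with $\eta$ a fixed small multiple of $\sqrt\varepsilon$. Moreover,
$$
\big|\,|\det P_N(z_0)|-|\det P_0(z_0)|\,\big|=c_1\eta^2,\qquad c_1>0 . \tag{5.2}
$$

*The two ends are insensitive.* Let $E$ be a Hessenberg matrix with $\|E\|\le d\le1$. We claim that
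$$
\det(P_N(z_0)+E)-\det P_N(z_0)=O(\eta d+d^2). \tag{5.3}
$$
Put $y_0^*=e_i^TU^{-1}$ and $x_0=V^{-1}e_j$. The adjugates of $L$ and $R$ satisfy
$$
\operatorname{adj}L=e_iy_0^*+O(\eta),\qquad \operatorname{adj}R=x_0e_j^T+O(\eta).
$$
Write $P_N=Q^*LF'RZ$, and let $y=Q^*y_0$ and $x=Z^*x_0$. Then $\operatorname{adj}P_N(z_0)=\gamma\,xy^*+O(\eta)$ with $\gamma$ bounded. The left-hand side of (5.3) is therefore
$$
\gamma\,y^*Ex+O(\eta d+d^2). \tag{5.4}
$$

Let $C'$ and $M'$ be the matrices corresponding to $F'$. Theorem 2.1 gives
$$
Q\mathcal E_k=L\,r^+(C')\,\mathcal E_k,\qquad Z\mathcal E_{k-1}=R^{-1}r^+(M')\,\mathcal E_{k-1}.
$$
By (5.1), the fixed space $r^+(C')\mathcal E_k$ does not contain $e_i$. So $L$ is bounded below on it, uniformly in $\eta$, while $y_0^*L=\eta e_i^T$. It follows that $y_1,\dots,y_k$ are $O(\eta)$.

Again by (5.1), the space $r^+(M')\mathcal E_{k-1}$ contains a fixed vector $v$ with $v_j=1$. Then $Z\mathcal E_{k-1}$ contains $(\operatorname{adj}R)v=x_0+O(\eta)$, so $x_k,\dots,x_n$ are $O(\eta)$.

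Since $E$ vanishes in the block with rows $k+1,\dots,n$ and columns $1,\dots,k-1$, we get $y^*Ex=O(\eta d)$. This proves (5.3). The same argument, with $F$ and $1/r^-$, proves it for $P_0$.

Unitarily equivalent pencils have determinants of equal modulus at $z_0$. If two such Hessenberg pencils lie within $d\le1$ of $P_0$ and $P_N$, then (5.2) and (5.3) give $\eta^2=O(\eta d+d^2)$. Hence $d$ is at least a constant times $\eta$, which is (ii). ∎

We can now complete the classification.

**Theorem 5.3.** *A schedule is mixed stable if and only if it uses no position twice. If it does reuse a position, then for some $c>0$ and all sufficiently small $\varepsilon$ there is an $\varepsilon$-run to which no exact run is $c\sqrt\varepsilon$-close at all times.*

*Proof.* Theorem 3.1 gives one direction. For the other, take two consecutive uses of a position $k$, and consider the part of the schedule from the first of them through the second. Let $t$ be the time just after the first. Then $r^-$ and $r^+$ have degree one.

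If $2\le k\le n-1$, apply Theorem 5.2 to this part, choosing eigenvalues that avoid all poles of the whole schedule. Extend the run in both directions by exact moves. A nearby exact run would contradict (ii).

If $k=1$, use the same construction with $i=j=1$, imposing only the first condition in (5.1). As before, $y_1=O(\eta)$. Theorem 2.1 shows that $Z\mathcal E_1$ is spanned by $D_1^{-1}r_2(M')e_1$, where $r_2$ comes from the moves of this part after time $t$. The first entry of $r_2(M')e_1$ is $r_2(\lambda_1+\theta)\ne0$. Hence $x_2,\dots,x_n$ are $O(\eta)$.

The final pencil of this part maps $x$ to a vector of size $O(\eta)$, so its first column is $O(\eta)$. The perturbation $E$ coming from a $d$-close pair therefore has $(2,1)$ entry $O(\eta d)$. Thus $y^*Ex=O(\eta d)$ in (5.4). The initial pencil is treated in the same way, and the proof concludes as before.

The case $k=n$ follows by reflecting all matrices in the antidiagonal. ∎

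## 6. Connections to earlier work

### Transmission of shifts

The closest earlier work is that of Watkins. He showed that tiny subdiagonal entries do not normally prevent a QR step from transmitting its shift [14], explained the blurring of shifts in large bulges [15], and studied the transmission of shifts past infinite eigenvalues in the QZ algorithm [16]. Corollary 4.1 adds a statement about the whole iteration, with a single perturbed Hessenberg pencil and no exceptional configurations.

For an explicitly shifted QR step on one matrix, a normwise statement of this kind follows from the error analysis of the QR factorization. We know of no such result for the implicit QZ or rational QZ iteration, and of no earlier counterpart of Section 5.

### Forward instability

Parlett and Le [11] analyzed the forward instability of the QR step. Banks, Garza-Vargas, and Srivastava [2] bound its forward error in terms of the distance from the shifts to the spectrum. Corollary 4.1 needs no such distance, because it also perturbs the input.

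The corollary does not make perfect shifts deflate, a problem treated by Mastronardi and Van Dooren [9]. An eigenvalue of $(A,B)$ need not be one of $(\tilde A,\tilde B)$.

### Accurate recurrences and swaps

Our notion of stability is modeled on the mixed relative stability of the differential qd algorithms of Fernando and Parlett [7]. The idea of updating sensitive quantities by products and quotients alone comes from there and from Demmel and Kahan [6].

For a single triangular matrix it is customary simply to exchange the two diagonal entries in a swap; see [1, 12] on direct swapping methods. For pencils, the procedures of Van Dooren [13] and of [3], the latter also used in [4], obtain the new poles from matrix products. The rule below that orders the poles by modulus was suggested by the criterion in [3, §8].

## 7. A swapping procedure that keeps the poles

We first show why a new procedure is needed. Let $h=2^{-56}$ and $-1\le\rho\le1$, and consider the subpencil
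$$
\begin{bmatrix}\rho h&1\\0&1\end{bmatrix}-z\begin{bmatrix}h&h\\0&0\end{bmatrix},
$$
which has poles $\rho$ and $\infty$. The first method of Case 2 in [3, §8] computes $Z$ from the vector $(h,-h)^T$ and then forms $AZ$. In IEEE double precision, the term containing $\rho h$ is absorbed in both entries of the first row. The computed swap is backward stable, but its result does not depend on $\rho$.

To avoid this we store the poles and the weights in place of the subdiagonal entries. Each pole is a floating-point number or $\infty$, and it is only ever copied. Converting a pair to this form costs a small relative error in each subdiagonal entry of $A$, and no error at all for a Hessenberg-triangular pair.

### Solution in exact arithmetic

A move of type II at position $k$ is determined by the subpencil in rows $k,k+1$ and columns $k-1,k$. We write it as
$$
W(z)=\begin{bmatrix}w_1\ell_{\sigma_1}(z)&a-zb\\0&w_2\ell_{\sigma_2}(z)\end{bmatrix},\qquad w_1w_2\ne0,\quad\sigma_1\ne\sigma_2 .
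$$
Let $\ell_{\sigma_m}(z)=\alpha_m-z\beta_m$, and define
$$
\delta=\beta_2\alpha_1-\alpha_2\beta_1,\qquad f_m=\beta_ma-\alpha_mb\quad(m=1,2),
$$
$$
\nu_Q=\|(f_1,\,w_2\delta)\|,\qquad\nu_Z=\|(f_2,\,w_1\delta)\| .
$$
The active parts of the cores are
$$
Q=\frac1{\nu_Q}\begin{bmatrix}f_1&\overline{w_2\delta}\\-w_2\delta&\overline{f_1}\end{bmatrix},\qquad
Z=\frac1{\nu_Z}\begin{bmatrix}f_2&\overline{w_1\delta}\\-w_1\delta&\overline{f_2}\end{bmatrix}. \tag{7.1}
$$

To verify this, write $W=A_W-zB_W$ and $W_m=\beta_mA_W-\alpha_mB_W$. Then
$$
W_1=\begin{bmatrix}0&f_1\\0&-w_2\delta\end{bmatrix},\qquad W_2=\begin{bmatrix}w_1\delta&f_2\\0&0\end{bmatrix},
$$
and consequently
$$
Q^*W_1Z=\frac{\nu_Q}{\nu_Z}\begin{bmatrix}-w_1\delta&\overline{f_2}\\0&0\end{bmatrix},\qquad
Q^*W_2Z=\frac{\nu_Z}{\nu_Q}\begin{bmatrix}0&\overline{f_1}\\0&w_2\delta\end{bmatrix}.
$$
Since $\delta\ne0$, these two matrices determine $Q^*WZ$. It is upper triangular, with poles $\sigma_2,\sigma_1$ and weights
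$$
\hat w_1=w_1\,\nu_Q/\nu_Z,\qquad\hat w_2=w_2\,\nu_Z/\nu_Q . \tag{7.2}
$$

At position $1$ only the second column of $W$ is present, and $\sigma_1$ is the new pole. We apply $Q$ alone. At position $n$ only the first row is present, and $\sigma_2$ is the new pole. We apply $Z$ alone. The same calculation gives the new weights
$$
\hat w_2=w_2f_2/\nu_Q\quad\text{(position 1)},\qquad \hat w_1=w_1f_1/\nu_Z\quad\text{(position }n). \tag{7.3}
$$
These can vanish only if the departing pole is an eigenvalue.

### Solution in floating-point arithmetic

The numbers $f_1$ and $f_2$ may suffer cancellation. What matters is that both are accurate for *the same* slightly perturbed $a$ and $b$. We proceed as follows.

1. Compute $\delta$. It equals $\sigma_1-\sigma_2$ if both poles are finite, and $\pm1$ otherwise.
2. If one pole is infinite, compute $f_1$ and $f_2$ from their definitions. If both are finite, let $\sigma$ be the one of smaller modulus and $\sigma'$ the other. Compute the corresponding values as
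$$
f=a-\sigma b,\qquad f'=f+(\sigma-\sigma')b .
$$
3. Compute the cores from (7.1), and the weights from (7.2) or (7.3). Exchange the poles.
4. Update the entries on and above the diagonal by applying the cores to $A$ and to $B$ in the usual way.

### Error analysis

We use the standard model of complex arithmetic, in which each operation has a relative error $\lesssim u$ [8, §3.6]. Below, each $\epsilon_m$ satisfies $|\epsilon_m|\lesssim u$.

**Lemma 7.1.** *There are $\tilde a$ and $\tilde b$, with $|\tilde a-a|\lesssim u|a|$ and $|\tilde b-b|\lesssim u|b|$, such that the computed weights and all entries of the computed cores have relative errors $\lesssim u$ with respect to the exact move for $\tilde a,\tilde b$.*

*Proof.* The computed $\delta$ has relative error $\lesssim u$. Formulas (7.1)–(7.3) involve only products, quotients, and norms. So it suffices to prove the claim for $f_1$ and $f_2$.

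Suppose one pole is infinite and the other is $\sigma$. The computed values are $-b$ and
$$
f=\big(a-\sigma b(1+\epsilon_1)\big)(1+\epsilon_2).
$$
We can take $\tilde a=a$ and $\tilde b=b(1+\epsilon_1)$.

Suppose both poles are finite. The computed $f$ has the form just given, and
$$
f'=\big(f+(\sigma-\sigma')b(1+\epsilon_3)\big)(1+\epsilon_4).
$$

*Case 1: $|\sigma b|\le2|a|$.* Put $\tilde b=b(1+\epsilon_3)$ and $\tilde a=f+\sigma\tilde b$. Then
$$
f=\tilde a-\sigma\tilde b,\qquad f'=(\tilde a-\sigma'\tilde b)(1+\epsilon_4),
$$
and $|\tilde a-a|\lesssim u(|a|+|\sigma b|)\lesssim u|a|$.

*Case 2: $|\sigma b|>2|a|$.* Put $\tilde a=a$ and $\tilde b=b$. Since $|\sigma|\le|\sigma'|$, the exact values have moduli at least $|\sigma b|/2$ and $|\sigma'b|/2$. The absolute errors are $\lesssim u|\sigma b|$ and $\lesssim u|\sigma'b|$, respectively. ∎

*Proof of Proposition 2.2.* Let the $t$th move be at position $k$. Define $H_t$ by replacing the $(k,k)$ entries of $P_{t-1}$ with $\tilde a$ and $\tilde b$, and let $G_t$ be the result of the exact move on $H_t$. Clearly $H_t$ is $O(u)$-close to $P_{t-1}$.

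The pairs $P_t$ and $G_t$ have the same poles. At most two of their weights differ, and by Lemma 7.1 these differ by relative amounts $\lesssim u$. The computed cores are within $O(u)$ of the exact ones. The standard bound for applying them [8, Chap. 19] shows that the entries on and above the diagonal have errors of norm $\lesssim u\|A\|$ in $A$ and $\lesssim u\|B\|$ in $B$. Thus $P_t$ is $O(u)$-close to $G_t$. ∎

## 8. Conclusions

We have examined when a computed sequence of pole swaps is close to an exact one with the same shifts and poles. There are two main results. 1) The moves can be computed so that the poles are kept exactly and the subdiagonal entries suffer only small relative errors. 2) For errors of this type, mixed stability holds precisely for the schedules that use no position twice.

A single QZ or rational QZ iteration computed in this way is therefore, up to $O(nu)$, an exact iteration on a nearby Hessenberg pencil. For a succession of iterations, the error model does not allow one nearby pencil to serve for all of them in general.
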